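# Tight demonstration bounds for polynomial-time apprenticeship learning with occupancy features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study apprenticeship learning when the unknown cost combines $n$ cost features with weights in the unit cube, and the learner competes with policies whose occupancy measures lie in the span of $d$ occupancy features. Kamoutsi, Banjac and Lygeros solve this problem by stochastic convex optimization, with a number of demonstrations that grows with $n$ however small $d$ is. With unlimited computation, $O(d/\varepsilon^2)$ demonstrations suffice to reach three times the best error plus $\varepsilon$. We show that efficient learners cannot realize this saving. Assuming that random noisy XOR is hard, for $d=n^\kappa$ with any $\kappa\in(0,1)$, for *every* constant approximation factor and for small fixed $\varepsilon$, polynomial-time learners need $\Omega(n/(\varepsilon^2\log n))$ demonstrations. This holds when the dynamics are known, the comparison policies are mixtures of $d$ known policies, and the learner may return any policy. We also give a polynomial-time algorithm that attains factor one with $O(n/(\varepsilon^2\log n))$ demonstrations, so the bound is tight.

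## 1 Introduction

In apprenticeship learning (AL), a learner observes an expert in a Markov decision process (MDP) and looks for a policy that does about as well under every cost in a given class [2, 3]. When the costs combine $n$ known features with weights in $[-1,1]$, the task is to match the expert's feature expectations in the $\ell_1$-norm.

Kamoutsi, Banjac and Lygeros [1] make this problem tractable in large MDPs. Building on [4], they restrict the occupancy measure to a $d$-dimensional subspace and run stochastic subgradient descent on a penalized objective. Their policy competes, with leading constant one, with every feasible point of the subspace. However, the method first estimates all $n$ feature expectations, so a small $d$ saves no demonstrations. We ask whether an efficient method can use a small $d$ to save demonstrations, perhaps at the price of a larger leading constant.

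Density estimation suggests that it can. The minimum distance estimator of Yatracos [5, 6] attains factor three with a sample size independent of the domain, and it carries over to AL with $O(d/\varepsilon^2)$ demonstrations. If the benchmark is the best of $d$ *individual* candidates, factor two is attainable [7], and a mixture with factor $3-2/d$ can be computed in polynomial time [8]. Efficient constant-factor methods also exist for some linear families, such as univariate polynomials [9]. The domain-dependent lower bounds in this line of work [7, 8, 10] grow like the square root of the domain size, and they only concern factors below three.

Beyond factor three, any obstacle must be computational. Random constraint satisfaction has been used to show that extra data can speed up learning [11] and that agnostic learning of halfspaces is hard [12]. Statistical query lower bounds for robust estimation hide a signal by matching moments [13]. In imitation learning, Rohatgi et al. [14] show that efficient learners of misspecified autoregressive linear models incur a factor that grows with the horizon. These results do not cover the problem of [1], where the comparison class is an explicit convex set and the population objective is convex.

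We determine the number of demonstrations that polynomial-time learners need for this problem. For $d=n^\kappa$, small fixed $\varepsilon$ and large $n$, the picture is as follows.

| Learner | Factor | Demonstrations |
|---|---|---|
| Empirical feature matching, as in [1] | $1$ | $O(n/\varepsilon^2)$ |
| Unlimited computation, after [5] | $3$ | $O(d/\varepsilon^2)$ |
| Any polynomial-time learner (Theorem 1) | any constant | $\Omega(n/(\varepsilon^2\log n))$ |
| Algorithm 1, polynomial time (Theorem 2) | $1$ | $O(n/(\varepsilon^2\log n))$ |

Thus an efficient learner can improve on the bound for empirical feature matching by one logarithm and no more, even if the leading constant is relaxed from one to any other constant. The lower bound assumes hardness of noisy XOR. It applies to the basic statistical problem of fitting the weights of $d$ known distributions in total variation.

The proof has two parts. First, a perturbation of small $\ell_1$-norm turns a low-degree signal into a combination of long parities. Second, a further perturbation makes everything the demonstrations reveal about a cost feature simulable from one noisy bit. This allows a reduction to run up to the statistical threshold $n/(\varepsilon^2\log n)$, although features are then observed repeatedly. That threshold is familiar from the estimation of $\ell_1$-distances, and we borrow the ideas of Poisson moment matching and of debiasing from that literature [15–18].

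**Notation.** We write $[n]=\{1,\dots,n\}$, and $[x]_+$, $[x]_-$ for the nonnegative positive and negative parts of $x$. Matrix norms are induced norms. For $z\in\{\pm1\}^L$ and $S\subseteq[L]$, let $\chi_S(z)=\prod_{l\in S}z_l$. Functions on the cube are expanded as $f=\sum_S\hat f(S)\chi_S$, and their expectations are under the uniform measure. The symbol $o(1)$ refers to $n\to\infty$.

## 2 Preliminaries

We use the model of [1]. An MDP without cost is a tuple $(\mathcal X,\mathcal A,P,\gamma,\nu_0)$ with finite state and action sets. The occupancy measure of a policy $\pi$ is
$$\mu^\pi(x,a)=\sum_{t\ge0}\gamma^t\,\mathbf P^\pi_{\nu_0}[x_t=x,a_t=a].$$
Occupancy measures are exactly the solutions of $\mu\ge0$, $(B-\gamma P)^T\mu=\nu_0$, where $B^T$ sums over actions [3].

The cost features are the columns of $\Psi=[\psi_1|\dots|\psi_n]$, with $\|\psi_i\|_\infty\le1$. The occupancy features are the $d$ columns of $\Phi$. Each $\theta\in\Theta=\{\theta:\|\theta\|_2\le\rho\}$ defines a policy $\pi_\theta(a|x)\propto[\Phi\theta]_+(x,a)$, which is uniform where these weights all vanish. Its constraint violation is
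$$V(\theta)=\|[\Phi\theta]_-\|_1+\|(B-\gamma P)^T\Phi\theta-\nu_0\|_1 .$$

As in [1], the learner knows $\Psi^T\Phi$ and $\|\Psi\|_\infty$ and can evaluate features. It can sample the terms of $V$ from distributions $q_1$ on state–action pairs and $q_2$ on states. The associated constants are
$$C_1=\max_{x,a}\frac{\|\Phi_{(x,a),:}\|_2}{q_1(x,a)},\qquad C_2=\max_x\frac{\|\Phi^T(B-\gamma P)_{:,x}\|_2}{q_2(x)} .$$

## 3 Apprenticeship Learning with an Approximation Factor

### 3.1 Problem statement

The learner receives $m$ independent trajectories of an expert $\pi_E$. We measure error relative to $c_{\max}=\|\Psi\|_\infty/(1-\gamma)$, which bounds the total discounted cost of any policy:
$$\operatorname{err}(\pi)=\frac1{c_{\max}}\sup_{\|w\|_\infty\le1}\langle\mu^\pi-\mu^{\pi_E},\Psi w\rangle=\frac{\|\Psi^T(\mu^\pi-\mu^{\pi_E})\|_1}{c_{\max}} .$$
Let $\operatorname{opt}=\inf\{\operatorname{err}(\pi_\theta):\theta\in\Theta,\ V(\theta)=0\}$. An **$(\alpha,\varepsilon)$-learner** returns, with probability at least $0.9$, a policy $\pi$ with
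$$\operatorname{err}(\pi)\le\alpha\cdot\operatorname{opt}+\varepsilon .$$
The policy need not have the form $\pi_\theta$. A polynomial-time learner must return a policy whose actions can be sampled in polynomial time.

Define
$$A=\Psi^T\Phi/c_{\max},\qquad b=\Psi^T\mu^{\pi_E}/c_{\max},\qquad F(\theta)=\|A\theta-b\|_1 .$$
By [1, Lemma 2], $\|\mu^{\pi_\theta}-\Phi\theta\|_1\le2V(\theta)/(1-\gamma)$. Hence
$$|\operatorname{err}(\pi_\theta)-F(\theta)|\le2V(\theta).\tag{1}$$

### 3.2 The density estimation view

Each demonstration yields a random signed coordinate vector $Z$. Pick time $t$ with probability $(1-\gamma)\gamma^t$. Set $Z=\operatorname{sign}(\psi_i(x_t,a_t))\,e_i$ with probability $|\psi_i(x_t,a_t)|/\|\Psi\|_\infty$, and $Z=0$ with the remaining probability. Writing $p_i^\pm=\mathbf P[Z=\pm e_i]$, we have $b_i=p_i^+-p_i^-$.

The mean of $m$ copies of $Z$ has expected $\ell_1$-error at most $\sqrt{n/m}$. So empirical feature matching succeeds with $O(n/\varepsilon^2)$ demonstrations; the bound stated in [1] is quadratic in $n$. The argument of Yatracos removes $n$ altogether.

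**Proposition 1 (after [5, 6]).** *With unlimited computation, there is a $(3,\varepsilon)$-learner that uses $O(d/\varepsilon^2)$ demonstrations.*

For the lower bound we use the following **mixture instances**.

- The states are $0,1,\dots,n$, the actions are $[n]$, and the initial state is $0$.
- Action $i$ leads from $0$ to state $i$, which is absorbing.
- The feature $\psi_i(x,a)$ equals $1$ if $x=i$ or $(x,a)=(0,i)$, and equals $0$ otherwise.
- Each column of $\Phi$ is the occupancy measure of a known base policy. That policy draws its first action from a strictly positive distribution and acts uniformly afterwards.
- The expert draws its first action from an unknown distribution $p$ and then repeats it.

We take $\rho=1$ and $q_1,q_2$ uniform. For fixed $\gamma$, these instances have polynomial size and polynomial $C_1,C_2$. They satisfy Assumptions 1 and 2 of [1]; in particular, the expert is optimal for the constant cost $\sum_i\psi_i$. Every probability vector $\theta$ has $V(\theta)=0$. If a policy $\pi$ has first-action distribution $q$, then
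$$\operatorname{err}(\pi)=\|q-p\|_1.\tag{2}$$

## 4 Construction, algorithm and main results

This section presents the ingredients and the theorems. All proofs are in the appendix.

The lower bound starts with a low-degree function $v$, which a few base policies can represent. It is close in $L_1$ to a function $f$ that has no low-degree part.

**Lemma 1.** *Let $k,K\ge1$ be integers, $L=400K^2k$ and $\omega=2^{-2L-1}$. There are $v,f:\{\pm1\}^L\to\mathbf R$ such that*

*(a) $v=c\binom Lk^{-1}\sum_{|S|=k}\chi_S$ with $0<c\le1/4$, and $\mathbf E|v|=\omega$;*

*(b) $\hat f(S)=0$ for $|S|\le Kk$, and $\sum_S|\hat f(S)|\le2^{-L}$;*

*(c) $\mathbf E|v-f|\le2^{-k}\omega$.*

We will attach a hidden point $z^i$ to action $i$. Giving that action weight $1+\eta f(z^i)$ is not enough, because repeated observations carry information about $f(z^i)^2$, which can have a low-degree part. The next lemma removes this leak. It randomizes the weight slightly, so that the law of the observed count is essentially affine in the signal.

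**Lemma 2.** *There is an absolute constant $C_0\ge2$ with the following property. Let $0<\beta\le1$ and $0<\tau\le1/C_0$, and let $r\ge2/\beta$ be an integer. There are $\eta\in[\beta\tau,2\beta\tau]$ and distributions $Q_u$ on $[0,\beta^2r^2]$, for $u\in[-1,1]$, such that*

*(a) $\mathbf E_{W\sim Q_u}|W-1-\eta u|\le C_0\tau\eta$;*

*(b) if $s=1/(25\beta^2r)$ and $\mathcal P_u$ is the law of a $\operatorname{Poi}(sW)$ count with $W\sim Q_u$, then*
$$\operatorname{TV}\Big(\mathcal P_u,\ \tfrac{1+u}2\mathcal P_1+\tfrac{1-u}2\mathcal P_{-1}\Big)\le4^{-r}.$$

We turn to the algorithm. The subgradient in [1] uses the signs of the empirical residuals, which can be badly biased when $m\ll n/\varepsilon^2$. We replace them by debiased signs. For $t>0$, let
$$G_t(z)=\frac2\pi\int_0^1(1-\xi)\,e^{t^2\xi^2}\,\frac{\sin\xi z}{\xi}\,d\xi .$$
Given counts $N,N'$, draw independent $R,R'\ge0$ whose squares are chi-squared with $2N+1$ and $2N'+1$ degrees of freedom. Set
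$$\operatorname{Sgn}_t(N,N')=G_t\big(t(R-R')\big)\,G_t\big(t(R+R')\big).$$

**Lemma 3.** *Always $|\operatorname{Sgn}_t|\le e^{2t^2}$. If $N\sim\operatorname{Poi}(X)$ and $N'\sim\operatorname{Poi}(X')$ are independent, then $g=\mathbf E\operatorname{Sgn}_t(N,N')$ satisfies $|g|\le1$ and*
$$g\cdot(X-X')\ge|X-X'|-3\sqrt{X+X'}/t .$$

These signs have large variance, so we use them only on rows of $A$ with little influence. Influence is measured by the $\ell_1$ Lewis weights [19]. On the nonzero rows $A_i$, these are the positive numbers satisfying
$$w_i^2=A_i\Sigma^+A_i^T,\qquad\Sigma=\sum_iA_i^TA_i/w_i ,$$
where $\Sigma^+$ is the pseudoinverse. Zero rows receive weight zero. The weights exist, sum to $\operatorname{rank}A$, and can be approximated within any constant factor in polynomial time [19]. The following estimate is the standard one from [19, 20].

**Lemma 4.** *Let $w_i\le\bar w$ for all $i\in J$. Let $(\xi_i)_{i\in J}$ be independent and centered, with $|\xi_i|\le1$. Then*
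$$\mathbf E\sup\Big\{\Big|\sum_{i\in J}\xi_iy_i\Big|:\ y\in\operatorname{range}A,\ \|y\|_1\le1\Big\}\le\sqrt{2\bar w\ln2n}.$$

**Algorithm 1** (debiased subgradient method for AL, for $d\le n^\kappa$).

1. Set $t^2=\frac{1-\kappa}{16}\ln n$, $M=\lceil216n/(\varepsilon^2t^2)\rceil$, $T=\lceil\ln^2n\rceil$ and $\bar w=n^{-(1-\kappa)/2}$. Let $\Theta'=\{\theta\in\Theta:\|A\theta\|_1\le4\}$.
2. Request $\operatorname{Poi}(M)$ demonstrations, aborting if this number exceeds $2M$. Let $N_i^\pm$ count the outcomes $Z=\pm e_i$, and put $\hat b=(N^+-N^-)/M$.
3. Find $H\supseteq\{i:w_i>\bar w\}$ with $|H|\le2d/\bar w$. Assign each $i\notin H$ independently and uniformly to one of the batches $J_1,\dots,J_T$.
4. Form the importance-sampling estimate $\hat V$ of $V$ from $\lceil n\rho^2(C_1+C_2)^2\rceil$ draws from each of $q_1$ and $q_2$.
5. For $k=1,\dots,T$, compute
$$\theta_k\in\arg\min_{\theta\in\Theta'}\ \sqrt{T\ln n}\,\|A\theta\|^2_{1+1/\ln n}+2k\hat V(\theta)+\sum_{l<k}\langle\hat g^l,A\theta\rangle .$$
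Put $y^k=A\theta_k$ and, using fresh randomness,
$$\hat g^k_i=\begin{cases}\operatorname{sign}(y^k_i-\hat b_i),&i\in H,\\ T\operatorname{Sgn}_t\big(N_i^-+\operatorname{Poi}(M[y_i^k]_+),\ N_i^++\operatorname{Poi}(M[y_i^k]_-)\big),&i\in J_k,\\0,&\text{otherwise.}\end{cases}$$
6. Return $\pi_{\hat\theta}$, where $\hat\theta=\frac1T\sum_k\theta_k$.

It remains to state the hardness assumption. A *noisy equation of arity $\ell$* for a secret $\sigma\in\{\pm1\}^D$ consists of a uniform tuple $I\in[D]^\ell$ and the label $\prod_l\sigma(I_l)$, flipped with probability $1/4$.

**Assumption 1 (noisy XOR, or sparse LPN).** *For every fixed integer $j\ge1$, circuits of size $\operatorname{poly}(D)$ have vanishing advantage in distinguishing $D^j$ independent noisy equations of arity $3j$, for a uniform secret, from $D^j$ uniform tuples with uniform labels.*

Assumptions of this kind go back to [21]. For arity $\ell$, known polynomial-time methods need about $D^{\ell/2}$ equations, and there are corresponding statistical query and sum-of-squares lower bounds [22, 23]. We assume hardness only at $D^{\ell/3}$.

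**Theorem 1.** *Suppose Assumption 1 holds. For every $\kappa\in(0,1)$ there is $C=C(\kappa)$ with the following property. Fix $\alpha\ge1$, $0<\varepsilon\le(2\alpha)^{-C}$ and a rational $\gamma\in(0,1)$. No polynomial-time algorithm that uses*
$$m\le(2\alpha)^{-C}\,\frac{n}{\varepsilon^2\ln n}$$
*demonstrations is an $(\alpha,\varepsilon)$-learner on all mixture instances with $d\le n^\kappa$ and $n$ sufficiently large.*

**Theorem 2.** *Fix $\kappa,\varepsilon\in(0,1)$. For every MDP, every expert and all features with $d\le n^\kappa$, Algorithm 1 uses*
$$m=O\Big(\frac n{(1-\kappa)\,\varepsilon^2\ln n}\Big)$$
*demonstrations and time polynomial in $n,\rho,C_1,C_2,1/\varepsilon$ and $1/(1-\gamma)$. With probability $1-o(1)$, uniformly over instances,*
$$\operatorname{err}(\pi_{\hat\theta})\le\operatorname{err}(\pi_\theta)+4V(\theta)+\varepsilon\qquad\text{for all }\theta\in\Theta .$$

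Together, the theorems give the polynomial-time demonstration complexity $\Theta(n/(\varepsilon^2\log n))$, with constants depending only on $\kappa$ and $\alpha$. Theorem 1 has two further consequences.

- Taking $\kappa$ small rules out every polynomial-time constant-factor learner that uses $\operatorname{poly}(d,\log n,1/\varepsilon)$ demonstrations.
- The factor $\alpha$ may be a small power of $1/\varepsilon$. Since $x^{1-c}\le(2/\varepsilon)^{c/(1-c)}x+\varepsilon/2$, even error $\operatorname{opt}^{1-c}+\varepsilon/2$ requires $\Omega(n/\log n)$ demonstrations in polynomial time, for some $c=c(\kappa)>0$ and small fixed $\varepsilon$.

Some hardness assumption is unavoidable for $\alpha\ge3$: if $\mathsf P=\mathsf{NP}$, the estimator of Proposition 1 can be computed to any fixed accuracy in polynomial time on mixture instances. We do not determine the exact dependence on $\alpha$, or the complexity when $d=n^{o(1)}$.

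## A Proofs

### Proof of Proposition 1

Let $\mathcal S=\{\operatorname{sign}(A\theta):\theta\in\mathbf R^d\}$, with $\operatorname{sign}0=1$, and put $\|y\|_{\mathcal S}=\max_{g\in\mathcal S}|\langle g,y\rangle|$. This seminorm is at most $\|y\|_1$, with equality on $\operatorname{range}A$.

The sets $\{i:A_i\theta\ge0\}$ have VC dimension at most $d$. Apply uniform convergence [6] separately to the positive and negative outcomes of $Z$. The mean $\bar Z$ of $O(d/\varepsilon^2)$ samples then satisfies $\|\bar Z-b\|_{\mathcal S}\le\varepsilon/2$ with probability at least $0.9$.

Let $\hat\theta$ minimize $\|A\theta-\bar Z\|_{\mathcal S}$ over feasible $\theta$, and let $\theta^*$ attain $\operatorname{opt}$. Then
$$F(\hat\theta)\le\operatorname{opt}+\|A(\hat\theta-\theta^*)\|_{\mathcal S}\le\operatorname{opt}+2\|A\theta^*-\bar Z\|_{\mathcal S}\le3\operatorname{opt}+\varepsilon .\qquad\square$$

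### Proof of Lemma 1

We isolate one Fourier level by averaging Riesz products, a classical device used for instance to bound the Rademacher projection [24].

Let $h$ be a polynomial of degree at most $Kk$ with $|h|\le1$ on $[-1,1]$. The disc of radius $1/K$ lies in the ellipse with foci $\pm1$ and minor semiaxis $1/K$. The semiaxes of this ellipse sum to at most $e^{1/K}$, so Bernstein's ellipse inequality gives $|h|\le e^k$ on the disc. By Cauchy's estimate, the degree-$k$ coefficient of $h$ has modulus at most $(eK)^k$.

By the Hahn–Banach theorem, there is therefore a signed measure $\lambda$ on $[-1,1]$, of total variation at most $(eK)^k$, with
$$\int x^\ell\,d\lambda(x)=\mathbf 1\{\ell=k\}\qquad(0\le\ell\le Kk).$$
Put
$$v_0=\sum_{|S|=k}\chi_S,\qquad g(z)=\int\prod_{l=1}^L(1+xz_l)\,d\lambda(x).$$
Each product is nonnegative with mean one, so $\mathbf E|g|\le(eK)^k$. Also, $\hat g(S)=\int x^{|S|}d\lambda=\hat v_0(S)$ for $|S|\le Kk$.

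Bonami's inequality $\|v_0\|_4\le3^{k/2}\|v_0\|_2$ [25] and Hölder's inequality give
$$\mathbf E|v_0|\ge3^{-k}\binom Lk^{1/2}\ge(20K/3)^k\ge(2eK)^k .$$
Set $v=\omega v_0/\mathbf E|v_0|$ and $f=\omega(v_0-g)/\mathbf E|v_0|$. This gives (c) and the vanishing of the coefficients in (b). Next, $|\hat f(S)|\le\mathbf E|f|\le2\omega$, so $\sum_S|\hat f(S)|\le2^{L+1}\omega=2^{-L}$. Finally, $c=v(1,\dots,1)\le2^L\omega\le1/4$. $\square$

### Proof of Lemma 2

Fix a real Schwartz function $\varphi$ with $\int\varphi(t)e^{-i\xi t}dt=1$ for $|\xi|\le2$. For $|h|\le1$, put
$$R_h(t)=\varphi(h-t)-\varphi(-t)-h\varphi'(-t).$$
Taylor's theorem gives $|R_h(t)|\le h^2w(t)$, where $w(t)=C'(1+|t|)^{-4}$ and $C'$ is an absolute constant. If $g$ is a trigonometric polynomial with frequencies in $[-2,2]$, then $g*\varphi=g$, and hence
$$\int g(t)R_h(t)\,dt=g(h)-g(0)-hg'(0).\tag{3}$$

Let $\zeta=\tau^2\int w$, which is at most one when $C_0$ is large. Define
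$$\lambda_u=(1-\zeta)\big(\delta_{\tau u}-R_{\tau u}(t)\,dt\big)+\tau^2w(t)\,dt .$$
The continuous part of $\lambda_u$ has density between $0$ and $2\tau^2w$. By (3),
$$\int g\,d\lambda_u=(1-\zeta)\big(g(0)+\tau ug'(0)\big)+\tau^2\int gw .\tag{4}$$
Taking $g=1$ shows that $\lambda_u$ is a probability measure.

Let $\vartheta=\arcsin(1/(\beta r))\le\pi/6$ and
$$x(t)=\beta^2r^2\sin^2(\vartheta+t/r).$$
Then $x(0)=1$, $x'(0)=2\beta\cos\vartheta\in[\beta,2\beta]$ and $|x''|\le2\beta^2$. Let $Q_u$ be the image of $\lambda_u$ under $x$, and let $\eta=\tau x'(0)$.

For (a), note that $|x(t)-1-\eta u|\le2\beta|t-\tau u|+\beta^2t^2$. Therefore
$$\mathbf E|W-1-\eta u|\le\beta^2\tau^2+2\tau^2\int\big(2\beta(|t|+1)+\beta^2t^2\big)w(t)\,dt\le C_0\beta\tau^2\le C_0\tau\eta .$$

For (b), the frequencies of $x^\ell$ lie in $[-2,2]$ whenever $\ell\le r$. By (4), the first $r$ moments of $Q_u$ are affine in $u$. They thus equal those of $\frac{1+u}2Q_1+\frac{1-u}2Q_{-1}$. Expand
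$$\mathcal P_u(\{a\})=\sum_{l\ge0}\frac{(-1)^l\,\mathbf E(sW)^{a+l}}{a!\,l!}.$$
The terms with $a+l\le r$ cancel between the two laws. Since $0\le sW\le r/25$, the total variation distance is at most
$$\sum_{\ell>r}\frac{(2r/25)^\ell}{\ell!}\le\sum_{\ell>r}(2e/25)^\ell\le4^{-r}.\qquad\square$$

### Proof of Lemma 3

Write $G=G_0$. This function is odd, and $G'(z)=\frac2\pi(1-\cos z)/z^2$. Thus $G$ increases from $0$ to $1$ on $[0,\infty)$, and $1-G(z)\le2/z$ there. The inequality $e^{t^2\xi^2}-1\le\xi^2(e^{t^2}-1)$ on $[0,1]$ gives $|G_t-G|\le e^{t^2}-1$. Hence $|G_t|\le e^{t^2}$, which proves the first claim.

Put $x=\sqrt{2X}$ and $x'=\sqrt{2X'}$. By the Poisson mixture representation of the noncentral chi-squared law, $(R,R')$ is distributed as $(|x+Y|,|x'+Y'|)$, where $Y,Y'$ are independent standard normal variables.

Since $G_t$ is odd, the product defining $\operatorname{Sgn}_t$ is even in each of $R$ and $R'$. We may therefore drop the absolute values. The variables $Y-Y'$ and $Y+Y'$ are independent with variance two, and
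$$\mathbf E\sin\big(\xi t(z+\sqrt2Y)\big)=e^{-t^2\xi^2}\sin(\xi tz).$$
It follows that
$$g=G\big(t(x-x')\big)\,G\big(t(x+x')\big).$$
So $|g|\le1$ and $g$ has the sign of $X-X'$. The case $X=X'$ is trivial. Otherwise, factoring $X-X'$ through square roots as in [17],
$$|X-X'|(1-|g|)\le\frac{|x-x'|(x+x')}2\Big(\frac2{t|x-x'|}+\frac2{t(x+x')}\Big)=\frac{2\max\{x,x'\}}t\le\frac{3\sqrt{X+X'}}t.\qquad\square$$

### Proof of Lemma 4

Discard zero rows, and let $\Pi_{il}=A_i\Sigma^+A_l^T/w_l$. Then $\Pi y=y$ on $\operatorname{range}A$, so the supremum is at most $\max_l|\sum_{i\in J}\xi_i\Pi_{il}|$. For every $l$,
$$\sum_{i\in J}\Pi_{il}^2\le\bar w\sum_i\frac{\Pi_{il}^2}{w_i}=\bar w\,\frac{A_l\Sigma^+A_l^T}{w_l^2}=\bar w .$$
The maximal inequality for subgaussian variables completes the proof. $\square$

### Proof of Theorem 1

**Parameters.** Set
$$k=\lceil\log_2(56\alpha)\rceil,\qquad j=\lceil2/\kappa\rceil k,\qquad K=72\lceil2/\kappa\rceil ,$$
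so that $Kk=72j$. Take $L,\omega,v,f$ from Lemma 1. Put
$$\tau=\frac{2^{-k}\omega}{C_0},\qquad\beta=\frac{8\varepsilon}{\tau\omega},\qquad r=\lceil\log_2n\rceil,\qquad D=\lceil n^{1/j}\rceil .$$
Since $L=O_\kappa(\log2\alpha)$, we can choose $C(\kappa)$ so that $(2\alpha)^{-C}\le(\tau\omega)^2/12800$. Then $\beta\le1$, and for large $n$ Lemma 2 supplies $\eta,s,Q_u,\mathcal P_u$. Using $r\le2\ln n$, we obtain
$$\varepsilon\le\frac{\eta\omega}8,\qquad m\le\frac n{100\beta^2r}=\frac{sn}4 .\tag{5}$$
The quantities $k,j,L,\omega,\tau,\beta$ do not depend on $n$, and $\beta\tau\le\eta\le1$.

Suppose the learner exists. We build a distinguisher for $D^{3j}$ equations of arity $9j$. Call the case of noisy equations *planted* and the case of uniform labels *null*. In the planted case, we condition throughout on a secret satisfying
$$\sigma(1)=1,\qquad\Big|\frac1D\sum_a\sigma(a)\Big|\le D^{-1/4}.\tag{6}$$
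Such secrets have total probability $1/2-o(1)$.

**Step 1: changing the arity.** For $\ell'\in[8j,9j]$, read fresh equations until one has its last $9j-\ell'$ indices all equal to $1$, and delete those indices. This takes at most $D^j$ equations in expectation. Because $\sigma(1)=1$, the result is a noisy equation of arity $\ell'$.

Every integer $\ell\in(72j,L]$ is a sum of $\lceil\ell/(9j)\rceil$ integers in $[8j,9j]$. Concatenate equations of these arities and multiply their labels. Then multiply by an independent sign with a suitable mean. We obtain a uniform tuple $I\in[D]^\ell$ and a label with conditional mean $2^{-L}\prod_l\sigma(I_l)$. In the null case, the conditional mean is zero.

**Step 2: one bit per cost feature.** For each $i\in[n]$, independently produce a tuple $I^i\in[D]^L$ and a sign $y_i$ as follows.

- With probability $2^L|\hat f(S)|$, choose the set $S$. Fill the positions in $S$ with a tuple from Step 1, and fill the other positions uniformly. Let $y_i$ be the label times $\operatorname{sign}\hat f(S)$.
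- With the remaining probability, choose $I^i$ and $y_i$ uniformly.

Lemma 1(b) makes this well defined. The expected number of equations used is at most $nLD^j=o(D^{3j})$, so the supply runs out with probability $o(1)$.

The tuple $I^i$ is uniform and independent of the choice of $S$. In the planted case, write $z^i=(\sigma(I^i_1),\dots,\sigma(I^i_L))$, $u_i=f(z^i)$ and $v_i=v(z^i)$. In the null case, put $u_i=v_i=0$. In both cases,
$$\mathbf E[y_i\mid I^i]=u_i.\tag{7}$$

**Step 3: the instance.** For each $S\subseteq[L]$ of size $k$, partition $[n]$ according to the restriction of $I^i$ to $S$. For each nonempty cell $E$ of each partition, include a base policy with first-action distribution
$$\tfrac12\operatorname{unif}_{[n]}+\tfrac12\operatorname{unif}_E .$$
This mixture instance is computed from the tuples alone. It has $d\le2^LD^k=O(n^{\kappa/2})$, so $d\le n^\kappa$ for large $n$.

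Define the distribution $p^\circ_i=(1+\eta v_i)/Z_0$, where $Z_0=\sum_i(1+\eta v_i)\le5n/4$. In the planted case,
$$p_i^\circ-\frac1{2n}=\binom Lk^{-1}\sum_{|S|=k}\Big(\frac{1+\eta c\,\chi_S(z^i)}{Z_0}-\frac1{2n}\Big).$$
The summand for $S$ is positive, because $\eta c\le1/4$, and it is constant on the cells of the partition for $S$. So $p^\circ-\frac12\operatorname{unif}_{[n]}$ is a nonnegative combination of the distributions $\operatorname{unif}_E$, with total mass $1/2$. Hence $p^\circ$ is a convex combination of the base distributions. The same holds in the null case, where $p^\circ=\operatorname{unif}_{[n]}$.

**Step 4: the distinguisher.** Draw $N_i\sim\mathcal P_{y_i}$ independently. List $N_i$ copies of each action $i$ in uniformly random order, and give the first $m$ entries to the learner as demonstrations. If the list is too short, answer "null".

Let $q$ be the first-action distribution of the returned policy. Estimate $\|q-\operatorname{unif}_{[n]}\|_1$ from $n^2$ draws, which gives error $o(1)$ with probability $1-o(1)$. Answer "planted" if the estimate exceeds $\eta\omega/2$.

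The numbers $\eta$ and $\hat f(S)$ and the two laws $\mathcal P_{\pm1}$ do not depend on the input equations. Hardwiring them to inverse-polynomial precision gives a circuit of size $\operatorname{poly}(D)$ and changes all probabilities by $o(1)$.

**Step 5: a genuine expert.** For the analysis, keep the tuples, but draw $W_i\sim Q_{u_i}$ and $N_i\sim\operatorname{Poi}(sW_i)$ independently. By (7) and Lemma 2(b), this changes the joint law of tuples and counts by at most $n4^{-r}\le1/n$ in total variation.

In this experiment, let the expert be $p=W/\|W\|_1$. Conditional on the tuples, on $W$ and on the length of the shuffled list, the entries of the list are independent draws from $p$.

In the planted case, the $z^i$ are i.i.d., and by (6) their law tends to the uniform law on the cube. Lemmas 1(c) and 2(a) give, in both cases,
$$\mathbf E|W_i-1-\eta v_i|\le C_0\tau\eta+2^{-k}\eta\omega+o(1)=2\cdot2^{-k}\eta\omega+o(1).$$
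The variables involved are independent across $i$ and bounded by $O(\log^2n)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\frac1n\sum_i|W_i-1-\eta v_i|\le3\cdot2^{-k}\eta\omega,\qquad Z_0=n(1+o(1)),$$
and, in the planted case,
$$\|p^\circ-\operatorname{unif}_{[n]}\|_1=\eta\omega+o(1).\tag{8}$$
On this event $\|W\|_1\ge n/2$. By (5), the list then has at least $m$ entries with probability $1-o(1)$.

For nonzero vectors, $\big\|x/\|x\|_1-x'/\|x'\|_1\big\|_1\le2\|x-x'\|_1/\|x'\|_1$. Together with Step 3 and (2), this gives
$$\operatorname{opt}\le\|p-p^\circ\|_1\le7\cdot2^{-k}\eta\omega\le\frac{\eta\omega}{8\alpha}.$$
By (5) and the learner's guarantee, with probability at least $0.9-o(1)$,
$$\|q-p^\circ\|_1\le\alpha\cdot\operatorname{opt}+\varepsilon+\|p-p^\circ\|_1\le\tfrac38\eta\omega .$$

In the null case, this puts $q$ within $\frac38\eta\omega$ of uniform. In the planted case, (8) puts $q$ at distance at least $\frac58\eta\omega-o(1)$ from uniform.

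Now remove the conditioning (6). The distinguisher answers "planted" with probability at least $0.45-o(1)$ in the planted case, and at most $0.1+o(1)$ in the null case. This contradicts Assumption 1. $\square$

### Proof of Theorem 2

The algorithm aborts with probability $o(1)$, so we analyze it without that rule. The counts $N_i^\pm\sim\operatorname{Poi}(Mp_i^\pm)$ are then independent.

Let $\mathcal L=F+2V$, and let $\theta^*$ minimize $\mathcal L$ on $\Theta$. Since $\mathcal L(0)=\|b\|_1+2\le3$, the vector $y^*=A\theta^*$ has $\|y^*\|_1\le4$. Thus $\theta^*\in\Theta'$. Put
$$\mathcal Y=\{y\in\operatorname{range}A:\|y\|_1\le4\},\qquad\Delta=\sqrt{2\bar w\ln2n}.$$
Our choices give $T^2e^{2t^2}\Delta=n^{-(1-\kappa)/8}\operatorname{polylog}n=o(1)$.

Let $g^k$ be the conditional mean of $\hat g^k$ given the batches, $\hat V$, the counts on $H$, and all earlier rounds. This information determines $\theta_k$, and the counts on $J_k$ are independent of it.

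**Step 1: concentration.** With probability $1-o(1)$, the following hold simultaneously and uniformly in $k\le T$, $y\in\mathcal Y$ and $\theta\in\Theta$:

1. $\sum_{i\in H}|\hat b_i-b_i|=o(1)$.
2. $\hat V(\theta)-\hat V(0)=V(\theta)-V(0)+o(1)$.
3. $T\sum_{i\in J_k}h_i(y_i)=\sum_{i\notin H}h_i(y_i)+o(1)$, both for $h_i(x)=|x|$ and for $h_i(x)=|x-b_i|-|b_i|$.
4. $\langle\hat g^k-g^k,y\rangle=o(1)$.

By Markov's inequality, it suffices to bound the expected maximal errors.

For item 1, the bound is $\sqrt{|H|/M}=o(1)$, since $|H|\le2n^{(1+\kappa)/2}$.

For item 2, symmetrization and contraction [20] give $4/\sqrt n$.

For item 3, each $h_i$ is $1$-Lipschitz and vanishes at zero. Symmetrization, contraction and Lemma 4 give at most $16T\Delta$ for each $k$.

For item 4, the coordinates of $\hat g^k-g^k$ on $J_k$ are conditionally independent, centered and bounded by $2Te^{2t^2}$. The other coordinates vanish. Lemma 4 gives at most $8Te^{2t^2}\Delta$ for each $k$.

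The last two bounds remain $o(1)$ after summing over $k$.

**Step 2: approximate subgradients.** For $i\in J_k$, apply Lemma 3 with
$$X=M(p_i^-+[y^k_i]_+),\qquad X'=M(p_i^++[y_i^k]_-).$$
Since $X-X'=M(y_i^k-b_i)$, we get $|g_i^k|\le T$ and
$$\frac{g_i^k}T(y_i^k-y_i^*)\ge|y_i^k-b_i|-|y_i^*-b_i|-\delta_i,\qquad\delta_i=3\sqrt{\frac{p_i^++p_i^-+|y_i^k|}{Mt^2}} .$$
For $i\in H$,
$$g_i^k(y_i^k-y_i^*)\ge|y_i^k-b_i|-|y_i^*-b_i|-2|\hat b_i-b_i| .$$
Summing over $i$ and using items 1, 3 and 4 gives
$$\langle\hat g^k,y^k-y^*\rangle\ge F(\theta_k)-F(\theta^*)-T\sum_{i\in J_k}\delta_i-o(1).$$
Item 3 also gives $\sum_k\sum_{i\in J_k}|y_i^k|\le5$. By Cauchy–Schwarz,
$$\sum_{i\notin H}\delta_i\le3\sqrt{6n/(Mt^2)}\le\varepsilon/2 .$$
Hence
$$\frac1T\sum_k\big(F(\theta_k)-F(\theta^*)\big)\le\frac1T\sum_k\langle\hat g^k,y^k-y^*\rangle+\frac\varepsilon2+o(1).\tag{9}$$

**Step 3: regret.** The update is regularized dual averaging [26], and we recall its analysis. Items 3 and 4 and homogeneity imply $|\langle\hat g^k,y\rangle|\le2\|y\|_1$ on $\operatorname{range}A$.

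For $1<p\le2$, the function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex with respect to $\|\cdot\|_p$. So the regularizer in line 5 of the algorithm is $2e^{-2}\sqrt{T/\ln n}$-strongly convex with respect to the seminorm $\|A\cdot\|_1$. Its values on $\Theta'$ lie in $[0,16\sqrt{T\ln n}]$.

Let $\theta_k^+$ minimize the objective of round $k$ plus $\langle\hat g^k,A\theta\rangle$. Strong convexity gives
$$\|A(\theta_k-\theta_k^+)\|_1=O\big(\sqrt{(\ln n)/T}\big).$$
Apply the be-the-leader inequality to the sequence consisting of the regularizer followed by $2\hat V,\langle\hat g^1,A\cdot\rangle,2\hat V,\langle\hat g^2,A\cdot\rangle,\dots$. It yields
$$\sum_k\Big(\langle\hat g^k,A\theta_k^+-y^*\rangle+2\hat V(\theta_k)-2\hat V(\theta^*)\Big)\le16\sqrt{T\ln n}.$$
Replacing $A\theta_k^+$ by $y^k$ costs a further $O(\sqrt{T\ln n})$. Both terms are $o(T)$.

**Step 4: conclusion.** Combine Step 3 with (9), item 2 and convexity. For large $n$,
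$$\mathcal L(\hat\theta)\le\mathcal L(\theta^*)+\varepsilon/2+o(1)\le\mathcal L(\theta^*)+\varepsilon .$$
By (1), every $\theta\in\Theta$ satisfies
$$\operatorname{err}(\pi_{\hat\theta})\le\mathcal L(\hat\theta)\le\mathcal L(\theta)+\varepsilon\le\operatorname{err}(\pi_\theta)+4V(\theta)+\varepsilon .$$

The algorithm uses at most $2M$ demonstrations. It approximates the Lewis weights, solves $T$ explicit convex programs of polynomial size, and evaluates $O(n)$ one-dimensional integrals. Performing these computations and the random draws to inverse-polynomial accuracy takes polynomial time and adds only $o(1)$ to the errors above. $\square$
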